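\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.08in]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathbb S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\mathbf M_{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\diag}{diag}

\title[Complex Gaussian H\"older inequalities]{Centered H\"older and reverse H\"older inequalities for complex perturbations of Gaussian random vectors}
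\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove two-sided H\"older inequalities for products of complex-valued functions of finitely many correlated Gaussian vectors. The dependence enters only through an upper bound on the covariance in the operator order, and the functions need no symmetry. We assume that their logarithms are holomorphic in a strip of universal width and have small second derivatives there, with a threshold independent of the number of factors. After a linear tilt that centers the weighted measure, the expectation of the product is nonzero, and its logarithm is holomorphic in the data and obeys the same second-order estimate as for positive functions. The tilt cannot be omitted in general. For a homogeneous Gaussian field with covariance bounded above and below, we obtain the inequality without a tilt for every measurable function uniformly close to one. We also show that, if the interaction matrix has sufficiently small operator norm, then the zero-field Potts partition function has no zeros and the Plefka expansion of the Ising model converges at every magnetization. The main tool is a multilinear inequality of Grothendieck type: a centered Gaussian vector with covariance at most the identity has the same multilinear moments as a complex random vector whose coordinates are bounded by an absolute constant.
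\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,\dots,X_N$ be standard Gaussian vectors in $\R^k$ which are jointly Gaussian with covariance $C$, and put $P=\diag(p_1I_k,\dots,p_NI_k)$. If $P\ge C$, then positive functions $f_i$ with integrable logarithms satisfy
\begin{equation}\label{eq:intro-cdp}
\exp\Big(\sum_i\E\log f_i(X_i)\Big)\le\E\prod_i f_i(X_i)\le\prod_i\big(\E f_i(X_i)^{p_i}\big)^{1/p_i}.
\end{equation}
The upper bound is the improved H\"older inequality of Chen, Dafnis, and Paouris \cite{CDP}, a Gaussian form of the Brascamp--Lieb inequality \cite{BL,Lieb}. The lower bound is Jensen's inequality, and it is the limit of their reverse inequality as the exponents tend to zero. Li and Huang \cite{LH} recently extended both inequalities of \cite{CDP} to measurable families and found the equality cases. A notable feature of these results is that the correlations need not be summable. For example, if $P=pI$ and $\delta_i=\|f_i-1\|_\infty\le1/2$, then \eqref{eq:intro-cdp} gives
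\begin{equation}\label{eq:intro-second}
\E\prod_i f_i(X_i)=\Big(\prod_i\E f_i(X_i)\Big)\exp\Big(O_p\Big(\sum_i\delta_i^2\Big)\Big).
\end{equation}

We ask whether an operator comparison still gives \eqref{eq:intro-second} for complex-valued functions. The lower bound then asserts that an oscillatory integral in arbitrarily many variables does not vanish. Such a statement controls all cumulants of $\sum_i\log f_i(X_i)$ at once and makes the free energy analytic uniformly in the size of the system. The semigroup arguments of \cite{CDP,LH} use positivity and do not apply.

The classical tools for this problem are cluster expansions and related inductions \cite{Israel,Barvinok}. They require absolute row sums such as $\sum_{j\ne i}\|C_{ij}\|$ to be under control, and these may exceed the operator norm by a factor $\sqrt N$. Particular nonsummable covariances on a lattice, notably that of the dipole gas, have been treated by the renormalization group \cite{GK,BY}. For Ising models, a bound on the operator norm is known to give logarithmic Sobolev and Poincar\'e inequalities \cite{BB,EKZ}, but those are statements about positive measures. Beyond the summable regime, zero-free regions have been obtained with high probability for random couplings \cite{BLR,BHLLR}, and deterministic approximation for zero-field models with diffuse couplings \cite{Yi}.

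For a general covariance and functions without symmetry, there is a real obstruction. The small odd parts of many factors can add up to a large imaginary drift in a single variable, and the expectation may then vanish (Example~\ref{ex:star}). Our main result, Theorem~\ref{thm:main}, shows that for small analytic perturbations this is the only obstruction. If the drift is cancelled by one linear tilt $e^{\ip aX}$, the expectation is nonzero and satisfies an estimate of the form \eqref{eq:intro-second}. The only assumption on the covariance is $P\ge C$. In the language of field theory, the effective action is analytic uniformly in the number of variables. Centering removes the Feynman graphs that have a bridge, and a single bridgeless graph can be bounded by operator norms \cite{MS}. There are superexponentially many graphs, however, so this observation does not give convergence.

We draw three consequences. First, if $C$ is also bounded below, analyticity of the functions is unnecessary. For a homogeneous field and one measurable function uniformly close to one, no tilt is needed either, and \eqref{eq:intro-second} holds with a constant depending on $k$ and the two covariance bounds (Corollary~\ref{cor:rough}). Second, the zero-field Potts partition function has no zeros in an operator-norm ball of complex interaction matrices, whose radius depends only on the number of colors. Third, Plefka's expansion \cite{Plefka} of the Ising free energy converges at every magnetization when the operator norm of the interaction is below an absolute constant (Corollary~\ref{cor:spin}). Bencs, Liu, and Regts \cite{BLR} noted the lack of rigorous results on this expansion and justified its zero-field version for random mean-field couplings. Their temperature range is larger than ours, while our statement allows arbitrary matrices and magnetizations.

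The proof rests on Theorem~\ref{thm:groth}, which says that the multilinear moments of a centered Gaussian vector with covariance at most $I$ are those of a bounded complex random vector. For moments of order two this follows from Grothendieck's inequality. Unrestricted multilinear versions of that inequality are false; see \cite{Pisier}, and \cite{Blei} for restricted ones. Direct truncation of a Gaussian vector in $\R^d$, as in \cite{RT}, gives an approximate statement with a bound of order $\sqrt{\log d}$. Our statement is exact and has an absolute constant.

The argument has three steps. We first show that the best constant $\kappa$ in the multilinear inequality satisfies $\kappa\le c\sqrt{\log(c\kappa)}$. This self-improvement is modeled on the truncation proof of Grothendieck's inequality. It implies that complex Gaussian measures act as contractions on bounded holomorphic functions in a product of strips of fixed width. Positive representations of complex measures, without such a bound on the support, were studied by Weingarten \cite{Weingarten}. Next we treat even functions by writing them as superpositions of Gaussians, a device from \cite{BFS,MR}, and eliminating them one at a time. That step is a perturbative relative of Ruscheweyh's convex hull theorem \cite{Ruscheweyh}. Finally, we use the fact that the difference of two independent copies of a random vector is symmetric given their sum. Repeating this along a binary tree, as in the work of McKean \cite{McKean} and Tanaka \cite{Tanaka} on Kac's equation, reduces general functions to even ones. A related dynamics for real Ising measures appears in \cite{CS}. The first step makes the losses of analyticity along the tree summable.

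The results are perturbative, and we do not optimize the constants. They concern finite families of arbitrary size. We do not treat the nonatomic families of \cite{LH}.

Section~2 states the results, and Section~3 collects elementary facts. Section~4 proves the multilinear inequality. Sections~5 and~6 treat even and general functions. Section~7 deals with measurable functions and contains two counterexamples, and Section~8 concerns spin systems.

\section{Notation and main results}

For complex vectors, $\ip xy=\sum_jx_jy_j$ is the bilinear pairing and $|x|$ is the Hermitian norm. The operator norm of a matrix is denoted by $\|\cdot\|$. We write
\[
\St_r=\{\zeta\in\CC:|\im\zeta|<r\}.
\]

Let $Z$ be a standard Gaussian vector in $\R^n$, and let $X_i=B_iZ$ for real linear maps $B_i:\R^n\to\R^k$, $1\le i\le N$. We write $X=(X_1,\dots,X_N)=BZ$. Its covariance $C=BB^*$ may be singular, and its diagonal blocks need not be normalized. Let $p_i>0$ and $P=\diag(p_1I_k,\dots,p_NI_k)$.

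Given $\rho>0$, consider the tuples $\phi=(\phi_1,\dots,\phi_N)$ such that $\phi_i$ is holomorphic on $\Omega_i=\St_{\rho\sqrt{p_i}}^k$ and
\[
\eps_i=p_i\sup_{\Omega_i}\|\nabla^2\phi_i\|<\infty.
\]
They form a complex Banach space with norm $\max_i(|\phi_i(0)|+|\nabla\phi_i(0)|+\eps_i)$. We call $\phi$ \emph{real} if every $\phi_i$ is real on $\R^k$. Put $f_i=e^{\phi_i}$.

\begin{theorem}[Complex H\"older and reverse H\"older inequalities]\label{thm:main}
There are an absolute constant $\rho$ and constants $\eps_0,K>0$, depending only on $k$, with the following property. Assume $P\ge C$. On the set $\{\max_i\eps_i<\eps_0\}$ there are holomorphic maps $a=a(\phi)\in\CC^{Nk}$ and $\Gamma=\Gamma(\phi)\in\CC$ such that
\begin{equation}\label{eq:center}
\E\Big[e^{\ip aX}\prod_if_i(X_i)\Big]=e^\Gamma,\qquad
\E\Big[Xe^{\ip aX}\prod_if_i(X_i)\Big]=0.
\end{equation}
They satisfy
\begin{equation}\label{eq:second}
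\Big|\Gamma-\sum_i\E\phi_i(X_i)\Big|\le K\sum_i\eps_i^2
\end{equation}
and
\begin{equation}\label{eq:infsup}
\prod_i\inf_{\Omega_i}|f_i|\le\Big|\E\Big[e^{\ip aX}\prod_if_i(X_i)\Big]\Big|\le\prod_i\sup_{\Omega_i}|f_i|.
\end{equation}
For real $\phi$, the number $e^\Gamma$ is the minimum of the first expectation in \eqref{eq:center} over all real tilts. If $z\mapsto\sum_i\phi_i(B_iz)$ is invariant under a group of orthogonal maps of $\R^n$ with no nonzero fixed vector, then $\ip aX=0$.
\end{theorem}

We call $X$ \emph{homogeneous} if its law is invariant under a transitive group of permutations of $X_1,\dots,X_N$. Stationary fields on a discrete torus are examples.

\begin{corollary}[Measurable functions]\label{cor:rough}
Assume $qI\le C\le pI$ with $q>0$. There are $\delta_0,K>0$, depending only on $k$ and $p/q$, such that the following holds for all measurable $f_i:\R^k\to\CC$ with $\delta_i=\|f_i-1\|_\infty\le\delta_0$.
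\begin{enumerate}
\item There is $a=(a_1,\dots,a_N)\in\CC^{Nk}$ with $|a_i|\le K\delta_i$ such that the second identity in \eqref{eq:center} holds and
\[
\E\Big[e^{\ip aX}\prod_if_i(X_i)\Big]=e^\vartheta\prod_i\E f_i(X_i),\qquad|\vartheta|\le K\sum_i\delta_i^2.
\]
\item If $X$ is homogeneous and all $f_i$ equal $f$, then
\[
\E\prod_if(X_i)=e^\vartheta\,\big(\E f(X_1)\big)^N,\qquad|\vartheta|\le KN\|f-1\|_\infty^2.
\]
\end{enumerate}
\end{corollary}

In part (2), take $f=e^{\lambda u}$ with $|u|\le1$ and $|\lambda|\le c=\log(1+\delta_0)$. The logarithm of $\E\prod_if(X_i)$ is then holomorphic in $\lambda$, with real part at most $Nc$. By Carath\'eodory's coefficient inequality, the $j$th cumulant of $\sum_iu(X_i)$ has modulus at most $2Nj!\,c^{1-j}$. Bounds of this form are familiar for independent variables.

Next let $\sigma_1,\dots,\sigma_N$ be independent, identically distributed unit vectors in $\R^k$. For a complex symmetric $N\times N$ matrix $J$ and $\theta\in\R^{Nk}$, set
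\[
\mathcal Z(J,\theta)=\E\exp\Big(\frac12\sum_{i,j}J_{ij}\ip{\sigma_i}{\sigma_j}+\sum_i\ip{\theta_i}{\sigma_i}\Big).
\]
The uniform law on the vertices of a centered regular simplex gives the Potts model with $k+1$ colors. The case $k=1$ is the Ising model. Its Gibbs free energy at a real $J$ and a magnetization $m\in(-1,1)^N$ is
\[
\mathcal G(J,m)=\min_{\theta\in\R^N}\big(\log\mathcal Z(J,\theta)-\ip\theta m\big).
\]
The Plefka expansion is the Taylor series $\sum_j\mathcal G_j(J,m)$ of this function at $J=0$, where $\mathcal G_j$ is homogeneous of degree $j$ in $J$.

\begin{corollary}[Spin systems]\label{cor:spin}
\leavevmode
\begin{enumerate}
\item There is $c>0$, depending only on $k$, with the following property. If the law of $\sigma_1$ is invariant under a subgroup of $O(k)$ with no nonzero fixed vector, then $\mathcal Z(J,0)\ne0$ for every complex symmetric $J$ with $\|J\|<c$.
\item There are absolute constants $c,K>0$ such that, for the Ising model and every $m\in(-1,1)^N$, the function $\mathcal G(\cdot,m)$ extends holomorphically to the complex symmetric matrices with $\|J\|<c$, and has modulus at most $KN$ there. Hence the Plefka expansion converges to it on this ball, and
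\[
|\mathcal G_j(J,m)|\le KN(\|J\|/c)^j.
\]
\end{enumerate}
\end{corollary}

For a symmetric $d\times d$ matrix $M$ and $S\subset\{1,\dots,d\}$, the hafnian $\haf M_S$ is the sum, over all partitions of $S$ into pairs $\{i,j\}$, of the products of the entries $M_{ij}$. It equals $1$ if $S$ is empty and $0$ if $|S|$ is odd.

\begin{theorem}[Multilinear Gaussian moments]\label{thm:groth}
There is an absolute constant $\kappa$ such that, for every $d$ and every complex symmetric $d\times d$ matrix $M$ with $\|M\|\le1$, there is a random vector $w$ in $\CC^d$ with
\[
\max_j|w_j|\le\kappa,\qquad\E\prod_{j\in S}w_j=\haf M_S\quad\text{for all }S.
\]
In particular, if $Y$ is a centered Gaussian vector in $\R^d$ with covariance at most $I$, and $g$ is a polynomial of degree at most one in each variable, then
\[
|\E g(Y)|\le\sup\{|g(w)|:w\in\CC^d,\ \max_j|w_j|\le\kappa\}.
\]
\end{theorem}

\section{Operator facts and Gaussian superpositions}

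The matrices $A$ and $W$ below are always complex symmetric, so their real parts are also their Hermitian parts. If $\re A>0$, put
\[
\cN(A)=\int_{\R^n}e^{-\ip{Az}z/2}\,dz,\qquad
d\gamma_A(z)=\cN(A)^{-1}e^{-\ip{Az}z/2}\,dz.
\]
The function $\cN$ is holomorphic, and $\cN(A)^2=(2\pi)^n/\det A$. For a real $d\times n$ matrix $B$, Wick's formula extends analytically to
\begin{equation}\label{eq:wick}
\int\prod_{j\in S}(Bz)_j\,d\gamma_A(z)=\haf(BA^{-1}B^*)_S.
\end{equation}
If both $A$ and $A'=A+B^*WB$ have positive real parts, then
\begin{equation}\label{eq:det}
\frac{\cN(A')^2}{\cN(A)^2}=\det\big(I_d-WB(A')^{-1}B^*\big).
\end{equation}

\begin{lemma}\label{lem:operator}
Suppose that $\re A>0$, $\re A\ge B^*B$, and $\re W\ge-\frac12I_d$. Then $A'=A+B^*WB$ satisfies $\re A'\ge\frac12\re A$, and
\[
\|B(A')^{-1}B^*\|\le2,\qquad|\cN(A')/\cN(A)|\le(1+2\|W\|)^{d/2}.
\]
\end{lemma}

\begin{proof}
The first assertion is immediate. For $y=(A')^{-1}B^*x$ we have
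\[
\tfrac12|By|^2\le\re\ip{A'y}{\bar y}=\re\ip x{B\bar y}\le|x|\,|By|.
\]
This proves the norm bound, and the last estimate follows from \eqref{eq:det}.
\end{proof}

Let $\cB_k$ be the space of holomorphic functions on $\St_1^k$ with
\[
\|f\|_{\cB}=\sup_{\zeta\in\St_1^k}|f(\zeta)|e^{-|\re\zeta|^2/16}<\infty.
\]

\begin{lemma}\label{lem:super}
For every even $f\in\cB_k$ there is a complex measure $\nu_f$ on $\{\re W\ge-\frac12I_k\}$, depending linearly on $f$, such that for all $x\in\R^k$ and $j\ge0$,
\[
f(x)=\int e^{-\ip{Wx}x/2}\,d\nu_f(W),\qquad
\int(1+\|W\|)^j\,d|\nu_f|\le c_{k,j}\|f\|_{\cB}.
\]
If $k=1$, then $\nu_f$ is carried by the line $W=-\frac12+\ii b$ and has a density bounded by $c_j\|f\|_{\cB}(1+|b|)^{-j}$ for every $j$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, $f(x)e^{-|x|^2/8}$ is a Schwartz function, with each seminorm bounded by a multiple of $\|f\|_{\cB}$. Since it is even,
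\[
f(x)=e^{|x|^2/8}\int_{\R^k}\cos\ip\xi x\,u(\xi)\,d\xi,\qquad
|u(\xi)|\le c_{k,j}\|f\|_{\cB}(1+|\xi|)^{-j},
\]
where $u$ depends linearly on $f$.

Fix a smooth function $\eta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Every derivative of the entire function $\cos\sqrt{2y}$ is bounded on $[-1,\infty)$. Therefore the $j$th derivative of
\[
y\longmapsto\cos\big(|\xi|\sqrt{2y}\big)\,e^{-y/4}\,\eta\big((1+|\xi|^2)y\big)
\]
has $L^1(\R)$ norm at most $c_j(1+|\xi|^2)^j$. Fourier inversion gives, for $y\ge0$,
\[
\cos\big(|\xi|\sqrt{2y}\big)=\int_\R e^{(1/4-\ii b)y}v_\xi(b)\,db,\qquad
|v_\xi(b)|\le c_j'(1+|\xi|^2)^j(1+|b|)^{-j}.
\]
Substitute $y=\ip\xi x^2/(2|\xi|^2)$. We may take $\nu_f$ to be the image of $u(\xi)v_\xi(b)\,d\xi\,db$ under
\[
(\xi,b)\longmapsto-\tfrac14I_k+\big(-\tfrac14+\ii b\big)\xi\xi^*/|\xi|^2.
\]
For $k=1$, its density is $\int u(\xi)v_\xi(b)\,d\xi$.
\end{proof}

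Consider a complex linear space of bounded functions that contains the constants. A linear functional $\ell$ on it is a \emph{mean} if $\ell(1)=1$ and $\re\ell(g)\ge0$ whenever $\re g\ge0$. Equivalently, $\ell(1)=1$ and $|\ell(g)|\le\sup|g|$ for all $g$. One implication follows by applying $\ell$ to $\sup|g|-e^{\ii\theta}g$, and the other by applying it to $1-tg$ and letting $t\downarrow0$. We will recognize means with the following form of Harnack's inequality.

\begin{lemma}\label{lem:harnack}
Let $g$ be holomorphic with $\re g\ge0$.
\begin{enumerate}
\item If its domain is the unit disc, then $|g(\zeta)-g(0)|\le\frac{2|\zeta|}{1-|\zeta|}\re g(0)$.
\item If its domain is $\St_R$ with $R\ge2$, then $\|g-g(0)\|_{\cB}\le cR^{-1}\re g(0)$ for an absolute constant $c$.
\item If its domain is $\mathcal W=\{\re W>-\frac34I_k\}$, then for $\re W\ge-\frac12I_k$,
\[
|g(W)-g(0)|\le12(1+\|W\|)^2\re g(0).
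\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from the Herglotz representation. In part (2), it gives $|g'|\le4R^{-1}\re g$ on $\St_1$. Hence $|g(\zeta)-g(0)|\le(e^{4|\zeta|/R}-1)\re g(0)$ there, which implies the claim.

For (3), the map $W\mapsto U=W(\frac32I+W)^{-1}$ is a biholomorphism from $\mathcal W$ onto the symmetric matrices of norm less than one. If $\re W\ge-\frac12I$, then $|(\frac32I+W)x|^2-|Wx|^2\ge\frac34|x|^2$. Consequently $1-\|U\|\ge\frac38(\frac32+\|W\|)^{-2}$. For $U\ne0$, apply (1) on the disc $\zeta\mapsto\zeta U/\|U\|$.
\end{proof}

\section{Multilinear moments and bounded holomorphic functions}

Write $w^S=\prod_{j\in S}w_j$, and call linear combinations of these monomials multi-affine. We say that a linear functional $\mathcal L$ on the multi-affine polynomials has \emph{radius at most $t$} if
\[
|\mathcal Lg|\le\sup\{|g(w)|:\max_j|w_j|\le t\}\quad\text{for all }g.
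\]
If $\mathcal L1=1$, the Hahn--Banach and Riesz theorems show that this holds exactly when $\mathcal L$ is integration against a probability measure on that polydisc.

Define $\mathcal H_M(w^S)=\haf M_S$. Let $\kappa_d$ be the least $t\ge1$ such that $\mathcal H_M$ has radius at most $t$ for every complex symmetric $d\times d$ matrix with $\|M\|\le1$. This number is finite. Indeed, if $t$ is large in terms of $d$, then
\[
1+2\re\sum_{S\ne\emptyset}t^{-2|S|}(\haf M_S)\,\bar w^S
\]
is a probability density representing $\mathcal H_M$ on the torus $|w_1|=\dots=|w_d|=t$. By homogeneity, $\mathcal H_M$ has radius at most $\kappa_d\sqrt{\|M\|}$ for every $M$.

The next lemma passes from linear functions of the coordinates to arbitrary ones. It is essential that its bound is linear in $\kappa_d$.

\begin{lemma}\label{lem:tensor}
There is an absolute constant $c_0$ with the following property. Let $B$ be a real $d\times n$ matrix, and let $\re A>0$ and $\re A\ge B^*B$. If $\Psi$ is a finite sum of products $f_1(x_1)\cdots f_d(x_d)$ with $f_j\in\cB_1$, then
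\[
\Big|\int\Psi(Bz)\,d\gamma_A(z)\Big|\le\sup|(\ell_1\otimes\dots\otimes\ell_d)\Psi|.
\]
The supremum is over linear functionals on $\cB_1$ with $\ell_j(1)=1$ and $\|\ell_j\|\le c_0\kappa_d$.
\end{lemma}

\begin{proof}
Each $f\in\cB_1$ has a unique decomposition $f(x)=f(0)+f^0(x)+xf^1(x)$ in which $f^0,f^1$ are even and $f^0(0)=0$. Their norms are bounded by an absolute multiple of $\|f\|_{\cB}$, by the maximum principle near $0$ in the case of $f^1$.

Let $\mathfrak m$ be the harmonic measure of the half-plane $\re\beta>-\frac12$ at $0$. It is a Cauchy distribution on the boundary line. Lemma~\ref{lem:super} provides functions $\chi^e_f$, linear in $f$, such that for $e=0,1$,
\begin{equation}\label{eq:chi}
f^e(x)=\int e^{-\beta x^2/2}\chi_f^e(\beta)\,d\mathfrak m(\beta),\qquad
|\chi_f^e(\beta)|\le c\|f\|_{\cB}(1+|\beta|)^{-1}.
\end{equation}

For $\beta=(\beta_1,\dots,\beta_d)$ with $\re\beta_j>-1$, define the holomorphic functions
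\begin{gather*}
A(\beta)=A+B^*\diag(\beta)B,\qquad M(\beta)=BA(\beta)^{-1}B^*,\\
q_j(\beta)=\frac{\cN(A(\beta_1,\dots,\beta_j,0,\dots,0))}{\cN(A(\beta_1,\dots,\beta_{j-1},0,\dots,0))}.
\end{gather*}
Suppose that all $\re\beta_j\ge-\frac12$. Lemma~\ref{lem:operator} gives $\|M(\beta)\|\le2$. By \eqref{eq:det},
\[
q_j(\beta)^2=1-\beta_jM_{jj}(\beta_1,\dots,\beta_j,0,\dots,0),
\]
so $|q_j(\beta)|\le(1+2|\beta_j|)^{1/2}$, uniformly in the other variables. For $w\in\CC^d$, put
\[
\ell_j^{\beta,w}(f)=f(0)+q_j(\beta)\big(\chi_f^0(\beta_j)+w_j\chi_f^1(\beta_j)\big).
\]
Then $\ell_j^{\beta,w}(1)=1$, and $\|\ell_j^{\beta,w}\|\le c_0\kappa_d$ if $|w_j|\le\sqrt2\,\kappa_d$. Since $\mathcal H_{M(\beta)}$ has radius at most $\sqrt2\,\kappa_d$, it suffices to prove
\begin{equation}\label{eq:represent}
\int\Psi(Bz)\,d\gamma_A(z)=\int\mathcal H_{M(\beta)}\Big(w\mapsto\big(\ell_1^{\beta,w}\otimes\dots\otimes\ell_d^{\beta,w}\big)\Psi\Big)\,d\mathfrak m^{\otimes d}(\beta).
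\end{equation}

We may assume that $\Psi=f_1\otimes\dots\otimes f_d$. Expand the right side. Its terms are indexed by sets $S\subset T\subset\{1,\dots,d\}$. With $e_j=\mathbf 1_S(j)$, the corresponding term is $\prod_{j\notin T}f_j(0)$ times
\begin{equation}\label{eq:term}
\int\haf M(\beta)_S\prod_{j\in T}q_j(\beta)\chi_{f_j}^{e_j}(\beta_j)\,d\mathfrak m^{\otimes d}(\beta).
\end{equation}
The integrand is bounded, and it is holomorphic in each $\beta_j$ with $j\notin T$. Integrating these variables therefore sets them equal to zero. After that, $q_j=1$ for $j\notin T$, and $\prod_{j\in T}q_j$ telescopes to $\cN(A(\beta))/\cN(A)$. With $x=Bz$, formula \eqref{eq:wick} gives
\[
\frac{\cN(A(\beta))}{\cN(A)}\haf M(\beta)_S=\int\prod_{j\in T}x_j^{e_j}e^{-\beta_jx_j^2/2}\,d\gamma_A(z).
\]
By \eqref{eq:chi} and Fubini's theorem, \eqref{eq:term} equals $\int\prod_{j\in T}x_j^{e_j}f_j^{e_j}(x_j)\,d\gamma_A$. Summing over $S$ and $T$ proves \eqref{eq:represent}.
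\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groth}]
We must bound $\kappa_d$ independently of $d$. Let $Y$ be a centered Gaussian vector in $\R^d$ with covariance $M\le I$. For $|\alpha|<1$, define
\[
\mathcal L_\alpha(w^S)=\E\prod_{j\in S}Y_je^{-\alpha Y_j^2/2}.
\]
This is holomorphic in $\alpha$, and $\mathcal L_0=\mathcal H_M$. We have two bounds on its radius.

If $\re\alpha=\eta>0$, then $|xe^{-\alpha x^2/2}|\le\eta^{-1/2}$ on $\R$, so the radius is at most $\eta^{-1/2}$. If $|\alpha|\le1/16$, the functions $xe^{-\alpha x^2/2}$ are uniformly bounded in $\cB_1$. Lemma~\ref{lem:tensor}, with $A=I$ and $B=M^{1/2}$, then bounds the radius by $c_1\kappa_d$, where $c_1\ge e$ is an absolute constant.

We interpolate between these bounds. Put $T=\log(c_1\kappa_d)\ge1$ and $\eta=1/(64T)$. On the half-disc $\{|\zeta|\le1,\ \re\zeta\ge0\}$, set
\[
\alpha(\zeta)=\eta-\zeta/32,\qquad\Theta(\zeta)=\eta^{-1/2}\exp\big(T(2\zeta-\zeta^2)\big).
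\]
Then $|\alpha(\zeta)|\le1/16$. The real part of $2\zeta-\zeta^2$ is nonnegative on the diameter and at least one on the arc. Thus $\mathcal L_{\alpha(\zeta)}$ has radius at most $|\Theta(\zeta)|$ at every boundary point.

If $g$ is multi-affine and bounded by one on the unit polydisc, the holomorphic function
\[
\zeta\longmapsto\mathcal L_{\alpha(\zeta)}\big(w\mapsto g(w/\Theta(\zeta))\big)
\]
is therefore bounded by one on the boundary, and hence at $\zeta=32\eta$. It follows that $\mathcal H_M$ has radius at most
\[
\Theta(32\eta)\le\eta^{-1/2}e^{64\eta T}=8e\sqrt T.
\]

A complex symmetric contraction can be written as $M=M_1-M_2+\ii M_3-\ii M_4$, with real $0\le M_j\le I$. Take independent random vectors $w^{(j)}$ representing $\mathcal H_{M_j}$, with coordinates bounded by $8e\sqrt T$. Since
\[
\haf(M'+M'')_S=\sum_{S'\subset S}\haf M'_{S'}\haf M''_{S\setminus S'},
\]
the vector $w^{(1)}+\ii w^{(2)}+e^{\ii\pi/4}w^{(3)}+e^{-\ii\pi/4}w^{(4)}$ represents $\mathcal H_M$. We conclude that
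\[
\kappa_d\le32e\sqrt{\log(c_1\kappa_d)}.
\]
As $\kappa_d$ is finite, it is bounded by an absolute constant $\kappa$.
\end{proof}

\begin{proposition}\label{prop:strip}
There is an absolute constant $R$ with the following property. Let $B$ be a real $d\times n$ matrix, and let $\re A>0$ and $\re A\ge B^*B$. Every bounded holomorphic function $g$ on $\St_R^d$ satisfies
\[
\Big|\int g(Bz)\,d\gamma_A(z)\Big|\le\sup_{\St_R^d}|g|.
\]
\end{proposition}

\begin{proof}
Let $\ell$ be a functional on $\cB_1$ with $\ell(1)=1$ and $\|\ell\|\le c_0\kappa$. If $f$ is holomorphic on $\St_R$ and $\re f\ge0$, Lemma~\ref{lem:harnack}(2) gives
\[
|\ell(f)-f(0)|\le cc_0\kappa R^{-1}\re f(0).
\]
Fix $R\ge\max\{2,cc_0\kappa\}$. Then $\ell$ is a mean on the bounded holomorphic functions on $\St_R$. Apply the functionals in Lemma~\ref{lem:tensor} one variable at a time. This proves the assertion for finite sums of products of such functions.

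The map $\zeta\mapsto\tanh(\pi\zeta/(4R))$ takes $\St_R$ conformally onto the unit disc. In these coordinates, the Fej\'er means of a general $g$ are polynomials, are bounded by $\sup|g|$, and converge pointwise to $g$. Since $\gamma_A$ has finite total variation, dominated convergence finishes the proof.
\end{proof}

\section{Even functions}

In this section $B=(B_1,\dots,B_N)$ satisfies $B^*B=\sum_iB_i^*B_i\le I$. For a measurable function with $|H(t)|=O(e^{|t|^2/4})$ on $\R^n$, put
\[
\mathcal S(H)=\sup_{\re A\ge I}\Big|\int H\,d\gamma_A\Big|\in[0,\infty].
\]

\begin{proposition}\label{prop:even}
There is $\eta_0\in(0,1)$, depending only on $k$, with the following property. Let $\re A_0\ge\frac74I$, and let $F_i\in\cB_k$ be even with $\|F_i-1\|_{\cB}\le\eta_0$. Set
\[
D(H)=\int H(t)\prod_iF_i(B_it)\,d\gamma_{A_0}(t).
\]
Then $|D(1)|\ge2^{-N}$, and $|D(H)/D(1)|\le\mathcal S(H)$ for every $H$ as above.
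\end{proposition}

\begin{proof}
Let $\mathcal W$ be the domain in Lemma~\ref{lem:harnack}(3). For $W_{j+1},\dots,W_N\in\mathcal W$, define
\[
D_j(H;W_{j+1},\dots,W_N)=\int H(t)\prod_{i\le j}F_i(B_it)\prod_{i>j}e^{-\ip{W_iB_it}{B_it}/2}\,d\gamma_{A_0}(t).
\]
With respect to Lebesgue measure, the integrand is $O(e^{-|t|^2/4})$ uniformly in the $W_i$. Thus $D_j$ is holomorphic in these matrices. We show by induction on $j$ that
\begin{equation}\label{eq:induction}
D_j(1;\cdot)\ne0,\qquad|D_j(H;\cdot)/D_j(1;\cdot)|\le\mathcal S(H)\quad\text{for all }H.
\end{equation}
For $j=0$, this holds because $\re(A_0+\sum_iB_i^*W_iB_i)\ge I$.

Assume \eqref{eq:induction} for some $j<N$, and fix $W_{j+2},\dots,W_N$, which we omit from the notation. For $H$ with $\mathcal S(H)<\infty$, put
\[
Q(W)=\frac{D_j(1;W)}{D_j(1;0)},\qquad g(W)=\frac{D_j(H;W)}{D_j(1;W)}.
\]
The function $g$ is holomorphic on $\mathcal W$ and bounded by $\mathcal S(H)$. If $\re W\ge-\frac12I$, apply \eqref{eq:induction} at $W_{j+1}=0$ to the test function $e^{-\ip{WB_{j+1}t}{B_{j+1}t}/2}$. Lemma~\ref{lem:operator} then gives
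\begin{equation}\label{eq:Q}
|Q(W)|\le(1+2\|W\|)^{k/2}.
\end{equation}

Let $\nu$ be the measure that Lemma~\ref{lem:super} assigns to $F_{j+1}-1$. By \eqref{eq:Q}, we can choose $\eta_0$, depending only on $k$, so that
\[
\int(1+\|W\|)^2|Q(W)|\,d|\nu|(W)\le\frac1{24}.
\]
In particular, $b=\int Q\,d\nu$ has modulus at most $1/2$. Fubini's theorem gives
\[
D_{j+1}(1)=(1+b)D_j(1;0),\qquad
\frac{D_{j+1}(H)}{D_{j+1}(1)}=g(0)+\frac1{1+b}\int\big(g(W)-g(0)\big)Q(W)\,d\nu(W).
\]
Regard the last expression as a functional of an arbitrary bounded holomorphic $g$ on $\mathcal W$. If $\re g\ge0$, its second term has modulus at most $\re g(0)$, by Lemma~\ref{lem:harnack}(3). The functional is therefore a mean, which proves \eqref{eq:induction} for $j+1$. Setting all $W_i=0$ and using $|1+b|\ge1/2$ at each step gives $|D(1)|\ge2^{-N}$.
\end{proof}

\section{Passage to general functions}

Replacing $X_i$ by $X_i/\sqrt{p_i}$ and $\phi_i$ by $\phi_i(\sqrt{p_i}\,\cdot)$, we assume from now on that $P=I$. Thus $B^*B\le I$. With $R$ from Proposition~\ref{prop:strip}, set
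\[
r=20R,\qquad\rho=r+1.
\]
For use in Section~8, we also allow a complex reference measure $\gamma_A$. Our parameters are pairs $\omega=(A,\phi)$, and we write
\[
\cU(\eps)=\{\omega:\|A-I\|<\eps,\ \max_i\eps_i<\eps\},\qquad\Phi(z)=\sum_i\phi_i(B_iz).
\]
We call $\omega$ real if $A$ and $\phi$ are real.

Recall that a locally bounded function on an open subset of a Banach space is holomorphic if its restrictions to finite-dimensional subspaces are. Every such subspace lies in a finite-dimensional one that contains $(I,0)$ and is invariant under the conjugation $A\mapsto\bar A$, $\phi_i(\zeta)\mapsto\overline{\phi_i(\bar\zeta)}$. Its intersection with $\cU(\eps)$ is convex and contains an open set of real points. This has two consequences. A holomorphic function on $\cU(\eps)$ is determined by its values at real parameters. Also, by Vitali's theorem, a uniformly bounded sequence of holomorphic functions that converges at real parameters converges on $\cU(\eps)$ to a holomorphic function.

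For $y=(y_1,\dots,y_N)\in\St_r^{Nk}$, consider the even functions
\[
F_i^y(x)=\exp\big(\phi_i(y_i+x)+\phi_i(y_i-x)-2\phi_i(y_i)\big),\qquad x\in\St_1^k.
\]
The exponent has modulus at most $\eps_i|x|^2$. Hence there is $\eps_*\in(0,1/32]$, depending only on $k$, such that $\|F_i^y-1\|_{\cB}\le\eta_0$ for $\omega\in\cU(\eps_*)$. By Proposition~\ref{prop:even} with $A_0=2A$, we may define the even complex measure
\[
\pi_\omega(y;dt)=\frac{\prod_iF_i^y(B_it)\,d\gamma_{2A}(t)}{\int\prod_iF_i^y(B_it')\,d\gamma_{2A}(t')}.
\]
Its density is holomorphic in $(\omega,y)$ and is bounded by $e^{-|t|^2/2}$ times a constant depending only on $n$ and $N$. This last bound is used only to justify holomorphic dependence of integrals.

We first consider real parameters. Let $\omega\in\cU(\eps_*)$ be real. The function
\begin{equation}\label{eq:laplace}
h\longmapsto\log\int e^{\Phi(z)+\ip hz}\,d\gamma_A(z)
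\end{equation}
is smooth, has positive definite Hessian, and is coercive on $\R^n$. Let $h(\omega)$ be its minimizer. The probability measure $\mu_\omega$ proportional to $e^{\Phi(z)+\ip{h(\omega)}z}\,d\gamma_A(z)$ has mean zero.

Given a probability measure $\nu$ on $\R^n$, take independent $z,z'\sim\nu$, put $s=(z+z')/2$, and choose $t$ with conditional law $\pi_\omega(Bs;\cdot)$. Let $\mathcal T\nu$ be the law of $s+t$.

\begin{lemma}\label{lem:real}
For real $\omega\in\cU(\eps_*)$, the iterates $\mathcal T^L\delta_{\{0\}}$ of the point mass at the origin converge weakly to $\mu_\omega$.
\end{lemma}

\begin{proof}
The measure $\pi_\omega(Bs;\cdot)$ has density proportional to $e^{-U_s}$, where
\[
U_s(t)=\ip{At}t-\Phi(s+t)-\Phi(s-t).
\]
If $z,z'\sim\mu_\omega$ are independent, this is the conditional law of $(z-z')/2$ given $s$. Therefore $\mathcal T\mu_\omega=\mu_\omega$.

We have $\nabla^2U_s\ge I$ and $|\nabla U_s-\nabla U_{\tilde s}|\le|s-\tilde s|/16$. The Talagrand and logarithmic Sobolev inequalities \cite{OV} show that, when $\nabla^2U\ge I$, the squared Wasserstein distance $W_2^2$ to the measure proportional to $e^{-U}$ is at most the relative Fisher information. Hence
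\[
W_2\big(\pi_\omega(Bs;\cdot),\pi_\omega(B\tilde s;\cdot)\big)\le|s-\tilde s|/16.
\]
The map $\mathcal T$ preserves the class of centered laws with finite second moment. For $\nu,\tilde\nu$ in this class, two independent copies of an optimal coupling give $\E|s-\tilde s|^2=\frac12W_2(\nu,\tilde\nu)^2$. Coupling the conditional laws optimally, we obtain
\[
W_2(\mathcal T\nu,\mathcal T\tilde\nu)\le\frac{17}{16\sqrt2}\,W_2(\nu,\tilde\nu).
\]
The constant is less than one, which proves the lemma.
\end{proof}

The next proposition continues these iterates to complex parameters, with a bound that does not depend on $L$.

\begin{proposition}\label{prop:tree}
Let $g$ be bounded and holomorphic on $\St_r^{Nk}$. The function $\omega\mapsto\int g(Bz)\,d\mu_\omega(z)$ extends from the real parameters to a holomorphic function $\av\omega[g]$ on $\cU(\eps_*)$. For each $\omega$, the functional $\av\omega$ is a mean.
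\end{proposition}

\begin{proof}
Index the vertices of a binary tree by finite words in $0$ and $1$. Write $|u|$ for the length of $u$, and $u\succ v$ if $u$ properly extends $v$. Put
\[
\Delta_j=3R\,2^{-j/4},\qquad r_0=r,\qquad r_{j+1}=r_j-\Delta_j.
\]
Since $\sum_{j\ge0}\Delta_j<19R$, all $r_j$ are positive.

We define functions $G_l(x,(y_v)_{|v|<l})$ on the domains
\[
\mathcal O_l=\St_{r_l}^{Nk}\times\prod_{|v|<l}\St_{r_{l-|v|}}^{Nk}.
\]
Start with $G_0=g$, and set
\begin{equation}\label{eq:recursion}
\begin{split}
&G_{l+1}\big(x,(y_v)_{|v|\le l}\big)\\
&\quad=\int G_l\Big(x+2^{-l}\sum_{|u|=l}Bt_u,\ \Big(y_v+2^{|v|-l}\sum_{|u|=l,\ u\succ v}Bt_u\Big)_{|v|<l}\Big)\prod_{|u|=l}\pi_\omega(y_u;dt_u).
\end{split}
\end{equation}
We claim that $G_l$ is holomorphic on $\cU(\eps_*)\times\mathcal O_l$ and that
\begin{equation}\label{eq:treebound}
|G_l|\le\sup|g|.
\end{equation}

Suppose that this holds for $l$. The shifts in \eqref{eq:recursion} are real, so $G_{l+1}$ is well defined, and it is holomorphic by dominated convergence. Fix $\omega$ and a point of $\mathcal O_{l+1}$. For $t=(t_u)_{|u|=l}$, define the real linear map
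\[
\widetilde Bt=\Big(\frac R{\Delta_l}\,2^{-l}\sum_{|u|=l}Bt_u,\ \Big(\frac R{\Delta_{l-|v|}}\,2^{|v|-l}\sum_{|u|=l,\ u\succ v}Bt_u\Big)_{|v|<l}\Big).
\]
The integrand in \eqref{eq:recursion} is $\tilde g(\widetilde Bt)$, where
\[
\tilde g\big(\zeta,(\zeta_v)\big)=G_l\big(x+\Delta_l\zeta/R,\ (y_v+\Delta_{l-|v|}\zeta_v/R)_{|v|<l}\big).
\]
By the choice of the $r_j$, the function $\tilde g$ is holomorphic when every coordinate lies in $\St_R$, and it is bounded by $\sup|g|$.

For $1\le j\le l$, the vertices of length $l-j$ divide those of length $l$ into groups of size $2^j$. The Cauchy--Schwarz inequality gives
\[
\sum_{|v|=l-j}\Big|2^{-j}\sum_{|u|=l,\ u\succ v}Bt_u\Big|^2\le2^{-j}|t|^2.
\]
The first component of $\widetilde Bt$ is estimated in the same way. Since $(R/\Delta_j)^22^{-j}=2^{-j/2}/9$,
\[
|\widetilde Bt|^2\le\frac19\Big(2^{-l/2}+\sum_{j=1}^l2^{-j/2}\Big)|t|^2\le|t|^2.
\]
The product measure in \eqref{eq:recursion} is of the kind treated in Proposition~\ref{prop:even}, for the direct sum of $2^l$ copies of $B$ and of $2A$. That proposition, followed by Proposition~\ref{prop:strip} for $\widetilde B$, yields
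\[
|G_{l+1}|\le\sup_{\re A'\ge I}\Big|\int\tilde g(\widetilde Bt)\,d\gamma_{A'}(t)\Big|\le\sup|g|.
\]
This proves \eqref{eq:treebound}.

Now let $\omega$ be real. Put $z_u=0$ for $|u|=L$. Working toward the root, let $s_v=(z_{v0}+z_{v1})/2$ and $z_v=s_v+t_v$, where the $t_v$ at each level are conditionally independent with laws $\pi_\omega(Bs_v;\cdot)$. The root variable $z_\emptyset$ has law $\mathcal T^L\delta_{\{0\}}$, and
\[
z_\emptyset=\sum_{|u|<L}2^{-|u|}t_u,\qquad s_v=\sum_{u\succ v,\ |u|<L}2^{|v|-|u|}t_u.
\]
By induction on $l$, the conditional expectation of $g(Bz_\emptyset)$ given $(t_u)_{l\le|u|<L}$ is $G_l$ evaluated at
\[
x=\sum_{l\le|u|<L}2^{-|u|}Bt_u,\qquad y_v=\sum_{u\succ v,\ l\le|u|<L}2^{|v|-|u|}Bt_u.
\]
Taking $l=L$ gives $\E g(Bz_\emptyset)=G_L(0)$. By Lemma~\ref{lem:real}, this tends to $\int g(Bz)\,d\mu_\omega$.

By \eqref{eq:treebound} and Vitali's theorem, $\av\omega[g]=\lim_LG_L(0)$ exists and is holomorphic on $\cU(\eps_*)$. It is linear in $g$, equals one for $g=1$, and is bounded by $\sup|g|$.
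\end{proof}

We also need unbounded functions. Let $\mathcal E$ be the linear span of the holomorphic functions on $\St_r^{Nk}$ that have nonnegative real part and at most exponential growth. For $\psi$ holomorphic on $\St_r^k$, put
\[
|\psi|_*=\sup_{\zeta\in\St_r^k}|\psi(\zeta)|\exp\big(-\max_j|\re\zeta_j|/r\big).
\]
We write $\psi(x_i)$ for this function of the $i$th block of variables.

\begin{lemma}\label{lem:unbounded}
For $g\in\mathcal E$, the function $\int g(Bz)\,d\mu_\omega$ extends to a holomorphic function $\av\omega[g]$ on $\cU(\eps_*/2)$. The extension is linear in $g$, and $\re\av\omega[g]\ge0$ if $\re g\ge0$. If $|\psi|_*<\infty$, then $\psi(x_i)\in\mathcal E$ and
\begin{equation}\label{eq:local}
|\av\omega[\psi(x_i)]|\le c_k|\psi|_*.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\re g\ge0$. The functions $g_j=g/(1+g/j)$ are bounded and satisfy $\re g_j\ge0$ and $|g_j|\le|g|$. For $\omega=(A,\phi)\in\cU(\eps_*/2)$ and $|\zeta|<2$, the parameter $(I+\zeta(A-I),\zeta\phi)$ lies in $\cU(\eps_*)$. Lemma~\ref{lem:harnack}(1) on this disc gives
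\[
|\av\omega[g_j]|\le3|\E g_j(X)|\le3\,\E|g(X)|.
\]
At real parameters, $\av\omega[g_j]\to\int g(Bz)\,d\mu_\omega$ by dominated convergence. Vitali's theorem gives the extension, with the same bound and with nonnegative real part. Linearity follows from uniqueness of holomorphic extensions.

For the last assertion, put $w(\zeta)=4|\psi|_*\sum_{j=1}^k\cosh(\zeta_j/r)$. On $\St_r$ we have $\re\cosh(\zeta_j/r)\ge\frac14e^{|\re\zeta_j|/r}$. Hence $\re w\ge|\psi|$. Apply the preceding bound to $\psi+w$ and to $w$, noting that each coordinate of $X_i$ has variance at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\omega=(A,\phi)\in\cU(\eps_*/2)$, define
\begin{equation}\label{eq:defs}
a_i(\omega)=-\av\omega[\nabla\phi_i(x_i)],\qquad
\Gamma(\omega)=\int_0^1\sum_i\av{(A,t\phi)}[\phi_i(x_i)]\,dt.
\end{equation}
The functions $\phi_i$ and $\nabla\phi_i$ have polynomial growth, so these maps are holomorphic by Lemma~\ref{lem:unbounded}.

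Let $\omega$ be real. Integration by parts gives $\int(\nabla\Phi+h(\omega)-Az)\,d\mu_\omega=0$. Since $\mu_\omega$ is centered, $h(\omega)=B^*a(\omega)$. The derivative of the minimum of \eqref{eq:laplace} with respect to $\phi$, in a real direction $\psi$, is $\int\sum_i\psi_i(B_iz)\,d\mu_\omega$. The minimum vanishes at $\phi=0$, so it equals $\Gamma(\omega)$. We have thus verified, for real parameters, the identities
\begin{gather}
\int g(Bz)e^{\Phi(z)+\ip{a(\omega)}{Bz}}\,d\gamma_A(z)=e^{\Gamma(\omega)}\av\omega[g]\qquad(g\in\mathcal E),\label{eq:identity}\\
\av\omega[x_i]=0,\qquad D_\phi\Gamma(\omega)\psi=\sum_i\av\omega[\psi_i(x_i)].\label{eq:derivative}
\end{gather}
Both sides of each identity are holomorphic in $\omega$, and the last is linear in $\psi$. They therefore hold throughout $\cU(\eps_*/2)$.

Take $\eps_0=\eps_*/4$ and $A=I$. Then \eqref{eq:center} follows from \eqref{eq:identity} and \eqref{eq:derivative}. By Lemma~\ref{lem:unbounded}, the real part of each $\av{(I,t\phi)}[\phi_i(x_i)]$ lies between the infimum and supremum of $\re\phi_i$. This proves \eqref{eq:infsup}.

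We next prove \eqref{eq:second}. By \eqref{eq:derivative}, adding an affine function to $\phi_i$ changes $\Gamma$ and $\E\phi_i(X_i)$ by the same constant. We may therefore assume that $\phi_i=\eps_i\psi_i$, where $\psi_i(0)=0$, $\nabla\psi_i(0)=0$, and $\|\nabla^2\psi_i\|\le1$. The function
\[
F(\lambda)=\Gamma\big(I,(\lambda_1\psi_1,\dots,\lambda_N\psi_N)\big)
\]
is holomorphic for $\max_i|\lambda_i|<2\eps_0$. By \eqref{eq:derivative} and \eqref{eq:local}, $|\partial_iF|\le c_k'$ there. If $\max_i|\lambda_i|<\eps_0$, Cauchy's estimate in a direction with suitably chosen unimodular entries gives
\[
\sum_j|\partial_i\partial_jF(\lambda)|\le c_k'/\eps_0.
\]
Also $F(0)=0$ and $\partial_iF(0)=\E\psi_i(X_i)$. Taylor's formula and $2\eps_i\eps_j\le\eps_i^2+\eps_j^2$ give \eqref{eq:second} with $K=c_k'/(2\eps_0)$.

Finally, let $\omega=(A,\phi)\in\cU(\eps_*/2)$, and suppose that $\Phi(z)$ and $\ip{Az}z$ are invariant under an orthogonal group with no nonzero fixed vector. The parameters with this invariance form a subspace that contains $(I,0)$ and is closed under conjugation. At its real points, the unique minimizer $h(\omega)$ is fixed by the group, so it is zero. By analytic continuation,
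\begin{equation}\label{eq:symmetric}
B^*a(\omega)=0.
\end{equation}
The case $A=I$ is the last assertion of the theorem.
\end{proof}

\section{Bounded measurable functions}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
After rescaling, assume that $p=1$. All implicit constants depend only on $k$ and $q$. In law, $X=Y+\sqrt q\,G$, where $G$ is standard and $Y$ is an independent centered Gaussian vector with covariance $C'=C-qI\le I$. The function $F_i(x)=\E f_i(x+\sqrt q\,G_i)$ is entire, and the Gaussian kernel gives
\[
|F_i(\zeta)-1|\le\delta_ie^{|\im\zeta|^2/(2q)}.
\]
If $\delta_0$ is small, then $\phi_i=\log F_i$ is holomorphic on $\St_{\rho+3}^k$. This function and its first two derivatives are $O(\delta_i)$ on $\St_{\rho+2}^k$.

For $y$ in the closed unit polydisc of $\CC^{Nk}$, apply Section~6 to the vector $Y$ and the functions $\phi_i(\cdot+y_i)$, with $A=I$. Denote the resulting tilt and logarithm by $b(y)$ and $\Gamma(y)$. They are continuous in $y$, and
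\begin{equation}\label{eq:shifted}
\E\Big[e^{\ip{b(y)}Y}\prod_iF_i(Y_i+y_i)\Big]=e^{\Gamma(y)},\qquad|b_i(y)|=O(\delta_i),
\end{equation}
by \eqref{eq:defs} and \eqref{eq:local}. If $|y_i|=O(\delta_i)$, then
\[
\E\phi_i(Y_i+y_i)=\E F_i(Y_i)-1+O(\delta_i^2)=\log\E f_i(X_i)+O(\delta_i^2).
\]
For such $y$, estimate \eqref{eq:second} gives
\begin{equation}\label{eq:Gammay}
\Gamma(y)=\sum_i\log\E f_i(X_i)+O\Big(\sum_i\delta_i^2\Big).
\end{equation}

(1) For small $\delta_0$, the map $y\mapsto qb(y)$ takes the polydisc into itself. Let $y$ be a fixed point, given by Brouwer's theorem, and put $a=b(y)$. Integration over $G$ shows that, for every $a'\in\CC^{Nk}$,
\[
\E\Big[e^{\ip{a'}X}\prod_if_i(X_i)\Big]=e^{q\ip{a'}{a'}/2}\,\E\Big[e^{\ip{a'}Y}\prod_iF_i(Y_i+qa_i')\Big].
\]
At $a'=a$, this equals $\exp(\Gamma(y)+q\ip aa/2)$, and the estimate follows from \eqref{eq:Gammay}. By \eqref{eq:identity} and \eqref{eq:derivative}, its logarithmic gradient with respect to $a_i'$ at that point is
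\[
qa_i+\av\omega[x_i]+q\,\av\omega[\nabla\phi_i(x_i+y_i)]=qa_i-qb_i(y)=0,
\]
where $\omega$ is the parameter corresponding to $y$. This is the centering identity.

(2) Call $y$ constant if $y_1=\dots=y_N$. For a real tuple with identical components, the image of $\mu_\omega$ in $\R^{Nk}$ is invariant under the given permutations, by uniqueness of the centered tilt. Thus $\av\omega[\psi(x_i)]$ does not depend on $i$, and this extends analytically to complex tuples with identical components. In particular, $b(y)$ is constant when $y$ is.

The contraction $C'$ commutes with a transitive group of permutations, so it preserves the constant vectors. Hence $|(C'b(y))_i|\le|b_1(y)|=O(\delta_1)$. Brouwer's theorem on the constant vectors of the polydisc gives $y$ with $y=-C'b(y)$. The Cameron--Martin identity
\[
\E\Big[e^{\ip bY}\prod_iF_i\big(Y_i-(C'b)_i\big)\Big]=e^{\ip{C'b}b/2}\,\E\prod_iF_i(Y_i)
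\]
holds for real $b$. It extends to complex $b$ because each $F_i$ is entire and bounded on every product of strips. Taking $b=b(y)$ and using \eqref{eq:shifted}, we obtain
\[
\E\prod_if(X_i)=\exp\big(\Gamma(y)-\tfrac12\ip{C'b(y)}{b(y)}\big).
\]
The claim follows from \eqref{eq:Gammay}.
\end{proof}

\begin{example}[The tilt is necessary]\label{ex:star}
Let $Z_0,\dots,Z_N$ be independent standard normal variables. Put $X_j=Z_j$ for $j\ge1$ and $X_0=2^{-1/2}Z_0+(2N)^{-1/2}\sum_{j\ge1}Z_j$. The eigenvalues of the covariance lie between $1-2^{-1/2}$ and $1+2^{-1/2}$. Fix a small $\delta>0$, and take $f_j(x)=1+\ii\delta\sin x$ for $j\ge1$ and $f_0(x)=1-c\cos x$. Direct integration gives
\[
\E\prod_{j=0}^Nf_j(X_j)=1-\frac c{2\sqrt e}\big((1+t_N)^N+(1-t_N)^N\big),\qquad
t_N=\frac\delta{\sqrt e}\sinh\frac1{\sqrt{2N}}.
\]
Since $Nt_N\to\infty$, this vanishes for a value of $c$ that tends to zero. Thus the tilt cannot be removed from Theorem~\ref{thm:main} or from Corollary~\ref{cor:rough}(1).
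\end{example}

\begin{example}[Measurable functions require a lower covariance bound]
The $2N$ variables $Z_j\pm Z_0/\sqrt N$, $1\le j\le N$, form a homogeneous vector with $C\le2I$. Take $f(x)=1+\lambda\cos(Lx)$. Conditioning on $Z_0$ shows that, as $L\to\infty$, the expectation of the product converges locally uniformly in $\lambda$ to
\[
\frac1{2\pi}\int_0^{2\pi}\Big(1+\frac{\lambda^2}2\cos\theta\Big)^Nd\theta.
\]
For $\lambda^2=2\ii x/N$, this tends as $N\to\infty$ to the Bessel function $J_0(x)$, which has zeros. By Hurwitz's theorem, the expectation vanishes at arbitrarily small $\lambda$ for suitable $N$ and $L$. Hence Corollary~\ref{cor:rough}(2) fails for $q=0$.
\end{example}

\section{Spin systems}

\begin{proof}[Proof of Corollary~\ref{cor:spin}]
Put $F(x)=\E e^{\ip x{\sigma_1}}$. If $|\im x|\le1$, then $\re F(x)\ge\frac12F(\re x)$, while $|\nabla F(x)|$ and $\|\nabla^2F(x)\|$ are at most $F(\re x)$. Thus the principal logarithm of $F$ is holomorphic there, with
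\[
|\nabla\log F|\le2,\qquad\|\nabla^2\log F\|\le6.
\]
We use Section~6 with $n=Nk$ and $B=I$. Fix $\tau>0$, depending only on $k$, with $4\tau\rho\sqrt k\le1$ and $6\tau^2<\eps_*/2$. It will be decreased once more in part (2). Set
\[
c=\tau^2\eps_*/4,\qquad A=(I+\tau^{-2}J\otimes I_k)^{-1}.
\]
If $\|J\|<c$, then $\|A-I\|<\eps_*/2$. Since the spins are unit vectors, Gaussian integration gives the Hubbard--Stratonovich formula
\begin{equation}\label{eq:HS}
e^{N\tau^2/2}\mathcal Z(J,\theta)=\int\prod_iF(\theta_i+\tau z_i)\,d\gamma_A(z).
\end{equation}

(1) Take $\phi_i(x)=\log F(\tau x)$, so that $\omega=(A,\phi)\in\cU(\eps_*/2)$. The given subgroup of $O(k)$ acts diagonally on $\R^{Nk}$, has no nonzero fixed vector, and preserves $\Phi(z)$ and $\ip{Az}z$. By \eqref{eq:symmetric} and \eqref{eq:identity}, the right side of \eqref{eq:HS} at $\theta=0$ equals $e^{\Gamma(\omega)}\ne0$.

(2) Here $k=1$ and $F=\cosh$. For $\xi\in\CC^N$ with $\max_i|\xi_i|<\tau$, put
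\[
y_i=\operatorname{artanh}m_i+\xi_i,\qquad\phi_i(x)=\log\cosh(y_i+\tau x),\qquad\omega=(A,\phi)\in\cU(\eps_*/2).
\]
We will choose $\xi$ so that
\begin{equation}\label{eq:magnet}
\av\omega[\tanh(y_i+\tau x_i)]=m_i\quad\text{for all }i.
\end{equation}
The addition formula gives
\[
\tanh(\operatorname{artanh}m_i+w)-m_i=(1-m_i^2)T_i(w),\qquad
T_i(w)=\frac{\sinh w}{\cosh w+m_i\sinh w}.
\]
For $|\im w|\le1$, the denominator has real part at least $\frac12e^{-|\re w|}$. Since $T_i(0)=0$ and $T_i'(0)=1$, it follows that
\[
|T_i(w)-w|\le c_2|w|^2e^{2|w|}
\]
on this strip, with $c_2$ independent of $m_i$. Consequently $\psi_i(x)=T_i(\xi_i+\tau x)-\xi_i-\tau x$ satisfies $|\psi_i|_*=O(\tau^2)$. As $\av\omega[x_i]=0$, equation \eqref{eq:magnet} is equivalent to
\[
\xi_i=\Xi_i(\xi,J),\qquad\text{where }\ \Xi_i(\xi,J)=-\av\omega[\psi_i(x_i)].
\]
The map $\Xi$ is holomorphic. By \eqref{eq:local}, $|\Xi_i|\le\tau/4$ if $\tau$ is a sufficiently small absolute constant. Cauchy's estimate shows that $\Xi(\cdot,J)$ is a $\frac13$-contraction, in the maximum norm, of the closed polydisc of radius $\tau/4$. Iteration from $\xi=0$ produces a fixed point that is holomorphic in $J$ and real for real $J$. With this choice of $\xi$, define
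\begin{equation}\label{eq:gibbs}
\widetilde{\mathcal G}(J,m)=\Gamma(\omega)-\ip ym+\frac12\ip{(\tau^2I+J)m}m-\frac{N\tau^2}2.
\end{equation}
This is holomorphic for $\|J\|<c$.

Suppose that $J$ is real. By \eqref{eq:defs} and \eqref{eq:magnet}, $a(\omega)=-\tau m$. Put $\theta=y-(\tau^2I+J)m$, and substitute $z=x+\tau A^{-1}m$ in \eqref{eq:HS}. Formula \eqref{eq:identity} gives
\[
\log\mathcal Z(J,\theta)=\Gamma(\omega)-\frac12\ip{(\tau^2I+J)m}m-\frac{N\tau^2}2.
\]
The same substitution in the $\theta_i$-derivative of \eqref{eq:HS}, together with \eqref{eq:magnet}, gives $\nabla_\theta\log\mathcal Z(J,\theta)=m$. By convexity, $\theta$ attains the minimum that defines $\mathcal G(J,m)$. Hence $\widetilde{\mathcal G}=\mathcal G$ for real $J$.

It remains to bound \eqref{eq:gibbs} for complex $J$. Since $|\phi_i(x)-\phi_i(0)|\le2\tau|x|$, formulas \eqref{eq:defs} and \eqref{eq:local} give $\Gamma(\omega)=\sum_i\log\cosh y_i+O(N)$. At $\xi_i=0$, the number $\log\cosh y_i-m_iy_i$ lies in $[-\log2,0]$, and its derivative with respect to $\xi_i$ has modulus at most $3$. The last two terms of \eqref{eq:gibbs} are also $O(N)$. Thus $|\widetilde{\mathcal G}|\le KN$ with an absolute constant $K$. Cauchy's estimate for $\lambda\mapsto\widetilde{\mathcal G}(\lambda J,m)$ gives the bound on $\mathcal G_j$.
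\end{proof}

\end{document}
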